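\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bsdr}{\hat\beta_{\mathrm{sdr}}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{A short proof of efficiency for the sequentially doubly robust
  estimator of marginal structural models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Marginal structural models summarize the effect of a sequence of
  treatments by a few coefficients. The main theorem of Martin,
  Santacatterina and D\'iaz (2024) states that their sequentially doubly
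  robust estimator of these coefficients is asymptotically normal and
  efficient. We derive this theorem from one identity, which links the
  errors of the pseudo-outcome at two consecutive times. The conditional
  mean of the identity gives the bias bound and the efficient influence
  function, and its norm controls the sampling error. The proof needs no
  expansion in products of weights, no entropy bound and no M-estimation
  theory. We state explicitly three conditions that the original proof
  uses but its theorem omits, and show by example that none can be
  dropped.
\end{abstract}

\section{Introduction}

When treatment is given at $\tau$ successive times, there is one
counterfactual mean $\E[Y(\bar a)]$ for every sequence
$\bar a=(a_1,\ldots,a_\tau)$, usually too many to estimate one at a time.
A marginal structural model \citep{RHB} describes them by a vector
$\beta$, which remains meaningful as a projection when the model is wrong
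\citep{NvdL}. \citet{MSD}, henceforth MSD, estimate $\beta$ by regressing
doubly robust pseudo-outcomes backwards in time. Their Theorem~3 says that
the estimator is asymptotically normal and efficient if, at each time, the
error of the weight times the error of the regression is
$o_\P(n^{-1/2})$. Each regression is judged only against the conditional
mean of the pseudo-outcome it was given, and errors from different times
are never multiplied.

Their proof has four stages. First, the bias is expanded over all times,
in products of estimated weights and errors relative to the true
regressions. Second, a further induction, for which MSD refer to Lemma~3
of \citet{LMTP}, converts these errors into those in the hypothesis.
Third, a bracketing inequality bounds the empirical process term; the
$L_2$ convergence of the estimated influence function that it requires is
asserted rather than derived. Fourth, a theorem on M-estimators passes
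from the estimating equation to $\beta$.

The first two stages are also those of \citet[Lemma~1 and
display~(4)]{LSvdLC}, and the recent analysis of \citet{DWMR} starts from
the same kind of expansion. \citet{CNSS} have a compact bias formula for
general nested functionals. Their rate conditions multiply errors from
different times, however, so their result does not give this theorem.

In this note we compute the error of the pseudo-outcome itself, before
taking any expectation, and we write it from the start in terms of the
regression error in the hypothesis. The result is
identity~\eqref{eq:id}, obtained by one substitution and one subtraction.
Its conditional mean replaces the first two stages. Its norm supplies the
$L_2$ convergence, after which the third stage is a second moment
calculation. The fourth stage is the delta method, because the estimating
equation can be inverted. We prove the theorem for any number of times and
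any type of treatment, with unbounded outcomes and with the rate condition
of MSD.

The argument owes several ideas to earlier work. The recursive form of the
pseudo-outcome appears in \citet{JL}, who obtain a variance recursion from
it when the weights are known. Exact bias formulas for regressions of such
pseudo-outcomes go back to \citet[Section~5.2]{RRB}, and the bias bound
\eqref{eq:total} below is Lemma~2 of MSD. \citet[Appendix~A.5]{RSG} give a
one-step recursion for the conditional bias, with errors measured from the
true regressions. Conditioning on the training sample is the usual
cross-fitting argument \citep{DML}. Reading an influence function off a
second-order remainder is done by MSD and by \citet[Lemma~2]{KBW}, and the
final inversion is the classical treatment of moment estimators
\citep[Chapter~4]{vdV}. Our contribution is the shorter proof that results
from using \eqref{eq:id} for every step that involves time.

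\section{Notation and statement of the problem}\label{sec:notation}

We observe $n$ independent copies of a Euclidean random vector
$Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)$ with law $\P$. Here $L_t$ are
covariates, $A_t$ are treatments, $Y$ is the outcome, and $V$ is a
possibly empty part of $L_1$. Write $\bar A_t=(A_1,\ldots,A_t)$, let $H_t$
consist of all variables preceding $A_t$, and put $H_{\tau+1}=Z$. The
Euclidean norm is $|\cdot|$, and $\|f\|^2=\E|f(Z)|^2$. Both $\E$ and
$\|\cdot\|$ integrate over $Z$ with any fitted functions held fixed;
$\mathbb E$ integrates over the sample.

The analyst chooses features $\phi(\bar a,v)\in\mathbb R^d$, an inverse
link $m$, and a distribution $\Lambda$ of $(\bar a,v)$ with conditional
densities $\lambda_t(a_t\mid\bar a_{t-1},v)$. Let $g_t(a_t\mid h_t)$ be
the density of $A_t$ given $H_t$ with respect to the same measure, and let
$r_t=\lambda_t/g_t$.

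\begin{assumption}[Positivity and second moment]\label{ass:pos}
  For each $t$, almost surely, $g_t(\cdot\mid H_t)$ is positive wherever
  $\lambda_t(\cdot\mid\bar A_{t-1},V)$ is, and $r_t\le c$ for a constant
  $c$. Moreover $\|Y\phi(\bar A_\tau,V)\|<\infty$.
\end{assumption}

For a function $f(a_t,h_t)$, put
$\bar f(h_t)=\int f(a_t,h_t)\dd\Lambda(a_t\mid\bar a_{t-1},v)$. We use two
operators on $L_2(\P)$:
\[
  \E_tf=\E[f\mid A_t,H_t],\qquad \K_tf=\E[r_tf\mid H_t].
\]
The first is an orthogonal projection. The second has norm at most $c$ and
satisfies $\K_t\E_t=\K_t$. Since $r_tg_t=\lambda_t$, we have
$\K_tf=\bar f$ whenever $f$ is a function of $(A_t,H_t)$.

Starting from $\bar T_{\tau+1}=Y\phi(\bar A_\tau,V)$, define the
sequential regressions $T_t=\E_t\bar T_{t+1}$ for $t=\tau,\ldots,1$. The
target $\beta$ solves
\begin{equation}\label{eq:beta}
  U_1+U_2(\beta)=0,\qquad U_1=\E\bar T_1,\qquad
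  U_2(\gamma)=-\int m(\gamma\cdot\phi)\,\phi\dd\Lambda .
\end{equation}
At another law $\Q$, we define $\beta(\Q)$ by replacing $U_1$ with
$U_1(\Q)$ and keeping the known function $U_2$. This is the functional
analyzed in the proofs of MSD. If $\theta(\bar a,v)$ denotes the g-formula
for $\E[Y(\bar a)\mid V=v]$, Fubini's theorem gives
$U_1=\iint\theta\phi\dd\Lambda(\bar a\mid v)\dd\P(v)$. Thus
\eqref{eq:beta} is the first-order condition for projecting $\theta$ onto
the model $m(\gamma\cdot\phi)$, provided that $V$ is empty or has the same
law under $\Lambda$ and $\P$. Lemma~1 of MSD takes this proviso for
granted.

\begin{assumption}[Regular working model]\label{ass:model}
  The function $m$ is strictly monotone, $U_2$ is continuously
  differentiable near $\beta$, and its Jacobian $\dot U_2(\beta)$ is
  invertible.
\end{assumption}

The moment and smoothness conditions are the regularity that MSD leave
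implicit in defining their variance and applying the implicit function
theorem. Monotonicity follows from their Assumption~3.\footnote{That
  assumption asks for a loss with
  $\partial_uL(\theta,m(u))=\theta-m(u)$. Subtracting this identity at two
  values of $\theta$ and integrating shows that $m(u)$ determines $u$.
  Being a derivative, $m$ has the intermediate value property, so it is
  strictly monotone.}

The map $U_2$ is one-to-one. Indeed, if $U_2(\gamma)=U_2(\gamma')$ and
$u=\gamma-\gamma'$, then
\[
  \int\{m(\gamma\cdot\phi)-m(\gamma'\cdot\phi)\}\,(u\cdot\phi)\dd\Lambda=0 .
\]
Strict monotonicity forces $u\cdot\phi=0$ $\Lambda$-almost everywhere.
Then $U_2$ is constant in the direction $u$, so $\dot U_2(\beta)u=0$ and
$u=0$. Let $B$ be the inverse of $-U_2$. By the inverse function theorem,
its domain contains a neighborhood of $U_1$, and
\begin{equation}\label{eq:B}
  \beta(\Q)=B\{U_1(\Q)\},\qquad \dot B(U_1)=-\dot U_2(\beta)^{-1}.
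\end{equation}
It therefore suffices to study $U_1$.

\section{Efficiency theory}

Let $\eta=(r_t,T_t)_{t\le\tau}$, and let $\eta'=(r'_t,T'_t)_{t\le\tau}$ be
any other collection of functions of the same arguments. Its
pseudo-outcomes $D'_t=D_t(Z;\eta')$ are
\begin{equation}\label{eq:D}
  D'_{\tau+1}=Y\phi(\bar A_\tau,V),\qquad
  D'_t=\bar T'_t+r'_t\,(D'_{t+1}-T'_t).
\end{equation}
Unrolling \eqref{eq:D} gives the transformation of MSD. For a given
$\eta'$, it does not depend on $\P$.

Write $D_t=D_t(Z;\eta)$. If $\E[D_{t+1}\mid H_{t+1}]=\bar T_{t+1}$, as is
the case for $t=\tau$, then $\E_tD_{t+1}=T_t$, and \eqref{eq:D} gives
$\E[D_t\mid H_t]=\bar T_t$. Hence
\begin{equation}\label{eq:truth}
  \E_tD_{t+1}=T_t\quad\text{for all }t,\qquad \E D_1=U_1 .
\end{equation}
The following lemma compares $D'_t$ with $D_t$. Its proof, and those of
the two theorems, are in the Supplementary Material.

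\begin{lemma}[Error recursion]\label{lem:rec}
  Let Assumption~\ref{ass:pos} hold, and suppose that $|r'_t|\le c$ and
  $\|T'_t\|<\infty$ for all $t$. Put
  \[
    \Delta_t=D'_t-D_t,\qquad \delta_t=r'_t-r_t,\qquad
    e_t=T'_t-\E_tD'_{t+1}.
  \]
  Then $\Delta_{\tau+1}=0$ and, for $t\le\tau$,
  \begin{equation}\label{eq:id}
    \Delta_t=\K_t(\Delta_{t+1}+e_t)-r'_te_t
    +(I-\E_t)(r'_t\Delta_{t+1}+\delta_tD_{t+1}).
  \end{equation}
  Consequently,
  \begin{align}
    \|\Delta_t\|&\le 2c\|\Delta_{t+1}\|+2c\|e_t\|+\|\delta_tD_{t+1}\|,
                  \label{eq:norm}\\
    |\E D'_1-U_1|=|\E\Delta_1|
                &\le\sum_{t=1}^\tau c^{t-1}\|\delta_t\|\,\|e_t\|.
                  \label{eq:total}
  \end{align}
\end{lemma}

Applied under a law close to $\P$, with $\eta$ in the role of $\eta'$,
inequality \eqref{eq:total} yields the derivative of $U_1$. This gives
Theorem~2 of MSD, which fixes the meaning of efficiency.

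\begin{theorem}[Efficiency bound]\label{thm:eif}
  Under Assumptions~\ref{ass:pos} and~\ref{ass:model}, the non-parametric
  efficient influence function of $\beta$ is
  $S=-\dot U_2(\beta)^{-1}(D_1-U_1)$. With $\Sigma=\var(S)$, every
  sequence of estimators $\beta_n$ satisfies, in each coordinate $k$,
  \[
    \inf_{\rho>0}\,\liminf_{n\to\infty}\,
    \sup_{\Q:\,\|\Q-\P\|_{\mathrm{TV}}<\rho}
    n\,\mathbb E_\Q\{\beta_{n,k}-\beta_k(\Q)\}^2\ \ge\ \Sigma_{kk},
  \]
  where $\Q$ ranges over the laws at which $\beta$ is defined.
\end{theorem}

\section{Asymptotic normality and efficiency of the sequentially doubly
  robust estimator}

Split $\{1,\ldots,n\}$, independently of the data, into a fixed number of
folds $\mathcal V_1,\ldots,\mathcal V_J$. The estimator of MSD is computed
in three steps.

\begin{description}
\item[Step 1.] For each $j$, use only the observations outside
  $\mathcal V_j$. Estimate the weights by $\hat r_{t,j}$. Then, for
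  $t=\tau,\ldots,1$, regress the pseudo-outcome $D_{t+1}(Z;\check\eta_j)$
  on $(A_t,H_t)$ by any method, obtaining a square-integrable function
  $\check T_{t,j}$. Here
  $\check\eta_j=(\hat r_{t,j},\check T_{t,j})_{t\le\tau}$; the
  pseudo-outcome involves only the fits for times after $t$.
\item[Step 2.] Put
  $\hat U_1=n^{-1}\sum_j\sum_{i\in\mathcal V_j}D_1(Z_i;\check\eta_j)$.
\item[Step 3.] Take any $\bsdr$ with
  $\hat U_1+U_2(\bsdr)=o_\P(n^{-1/2})$. MSD run Newton's method until this
  holds.
\end{description}

The regression in Step~1 estimates
$\check T^0_{t,j}=\E_tD_{t+1}(Z;\check\eta_j)$. We now state Theorem~3 of
MSD, dropping the index $j$.

\begin{theorem}[Weak convergence of $\bsdr$]\label{thm:main}
  Let Assumptions~\ref{ass:pos} and~\ref{ass:model} hold. Suppose that, in
  every fold,
  \begin{enumerate}
  \item[(i)] $|\hat r_t|\le c$ for all $t$, and
    $\sum_{t=1}^\tau\|\hat r_t-r_t\|\,\|\check T_t-\check T^0_t\|
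    =o_\P(n^{-1/2})$;
  \item[(ii)] the fits are consistent: for each $t$,
    $\|\hat r_t-r_t\|=o_\P(1)$, and either $\|\check T_t-T_t\|=o_\P(1)$ or
    $\|\check T_t-\check T^0_t\|=o_\P(1)$.
  \end{enumerate}
  Then
  \[
    n^{1/2}(\bsdr-\beta)=n^{-1/2}\sum_{i=1}^nS(Z_i)+o_\P(1)
    \rightsquigarrow N(0,\Sigma),
  \]
  so the asymptotic variance of $\bsdr$ equals the efficiency bound of
  Theorem~\ref{thm:eif}.
\end{theorem}

This statement makes three conditions explicit. The proof in MSD uses all
three, and Section~\ref{sec:examples} shows that the theorem is false
without any one of them.

First, condition (ii) is missing from their printed theorem, although
their introduction mentions it and their proof invokes it. Second, their
text and proof take $\check\eta_j$ to be trained without $\mathcal V_j$,
as in Step~1. Their displayed algorithm, read literally, shares
pseudo-outcomes between folds; the later algorithm of \citet{DWMR} keeps
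the folds separate, as we do. Third, when $V$ is not empty, the target
must be read as the functional \eqref{eq:beta}.

\section{Discussion}

The choice of $e_t$ is what shortens the proof. The error
$T'_t-T_t=e_t+\E_t\Delta_{t+1}$ mixes the error of the regression at time
$t$ with errors inherited from later times. An expansion in $T'_t-T_t$
therefore needs a second induction to separate them. In \eqref{eq:id} they
are already separate, and the last term has conditional mean zero, so the
inherited bias is simply carried back by the true weight $r_t$.

The argument uses bounded weights, and its constants grow geometrically in
$\tau$. Like the original theorem, it concerns a fixed number of time
points.

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{DML}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen,
W.~Newey and J.~Robins. Double/debiased machine learning for treatment and
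structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2026)]{CNSS}
V.~Chernozhukov, W.~K. Newey, R.~Singh and V.~Syrgkanis. Automatic
debiased machine learning for dynamic treatment effects and general nested
functionals. arXiv:2203.13887, version of July 2026.

\bibitem[D\'iaz et~al.(2023)]{LMTP}
I.~D\'iaz, N.~Williams, K.~L. Hoffman and E.~J. Schenck. Nonparametric
causal effects based on longitudinal modified treatment policies.
\emph{Journal of the American Statistical Association}, 118:846--857,
2023.

\bibitem[D\'iaz et~al.(2026)]{DWMR}
I.~D\'iaz, N.~T. Williams, P.~Morzywo{\l}ek and K.~E. Rudolph. Modified
treatment policies that depend on the sequence of natural treatment
values. arXiv:2605.24167, 2026.

\bibitem[Jiang and Li(2016)]{JL}
N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for
reinforcement learning. In \emph{International Conference on Machine
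Learning}, 2016. arXiv:1511.03722.

\bibitem[Kennedy et~al.(2023)]{KBW}
E.~H. Kennedy, S.~Balakrishnan and L.~Wasserman. Semiparametric
counterfactual density estimation. \emph{Biometrika}, 110:875--896, 2023.

\bibitem[Luedtke et~al.(2017)]{LSvdLC}
A.~R. Luedtke, O.~Sofrygin, M.~J. van der Laan and M.~Carone. Sequential
double robustness in right-censored longitudinal models.
arXiv:1705.02459, 2017 (version 2, 2018).

\bibitem[Martin et~al.(2024)]{MSD}
A.~Martin, M.~Santacatterina and I.~D\'iaz. Non-parametric efficient
estimation of marginal structural models with multi-valued time-varying
treatments. arXiv:2409.18782, September 2024.

\bibitem[Neugebauer and van der Laan(2007)]{NvdL}
R.~Neugebauer and M.~J. van der Laan. Nonparametric causal effects based
on marginal structural models. \emph{Journal of Statistical Planning and
Inference}, 137:419--434, 2007.

\bibitem[Ran et~al.(2026)]{RSG}
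M.~Ran, Y.~Shen and R.~Guan. Doubly robust functional representation
learning for longitudinal causal inference with irregular histories.
arXiv:2607.28567, 2026.

\bibitem[Robins et~al.(2000)]{RHB}
J.~M. Robins, M.~A. Hern\'an and B.~Brumback. Marginal structural models
and causal inference in epidemiology. \emph{Epidemiology}, 11:550--560,
2000.

\bibitem[Rotnitzky et~al.(2017)]{RRB}
A.~Rotnitzky, J.~M. Robins and L.~Babino. On the multiply robust
estimation of the mean of the g-functional. arXiv:1705.08582, 2017.

\bibitem[van der Vaart(1998)]{vdV}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University
Press, 1998.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Error recursion (Lemma~\ref{lem:rec})}

\begin{proof}
  The weights and the operators $\E_t,\K_t$ are bounded, so every variable
  below is square integrable. Substitute $T'_t=\E_tD'_{t+1}+e_t$ into
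  \eqref{eq:D}. Since $\bar T'_t=\K_tT'_t$, $\K_t\E_t=\K_t$, and $r'_t$ is
  a function of $(A_t,H_t)$, we get
  \[
    D'_t=\K_t(D'_{t+1}+e_t)-r'_te_t+(I-\E_t)(r'_tD'_{t+1}).
  \]
  For $\eta'=\eta$ we have $e_t=0$ by \eqref{eq:truth}, so
  $D_t=\K_tD_{t+1}+(I-\E_t)(r_tD_{t+1})$. Subtracting gives \eqref{eq:id}.

  The operators $\K_t$ and $I-\E_t$ have norms at most $c$ and $1$, so the
  triangle inequality in \eqref{eq:id} gives \eqref{eq:norm}.

  Conditioning \eqref{eq:id} on $H_t$ removes its last term and leaves
  \[
    \E[\Delta_t\mid H_t]=\E[\,r_t\Delta_{t+1}-\delta_te_t\mid H_t].
  \]
  As $r_t$ is a function of $H_{t+1}$, we may replace $\Delta_{t+1}$ here
  by $\E[\Delta_{t+1}\mid H_{t+1}]$. By the Cauchy--Schwarz inequality,
  the numbers $b_t=\E\big|\E[\Delta_t\mid H_t]\big|$ then satisfy
  $b_t\le c\,b_{t+1}+\|\delta_t\|\,\|e_t\|$. Since $b_{\tau+1}=0$ and
  $|\E\Delta_1|\le b_1$, this proves \eqref{eq:total}.
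\end{proof}

\section{Efficient influence function (Theorem~\ref{thm:eif})}

We use the local asymptotic minimax theorem for squared error
\citep[Theorem~25.21]{vdV}, in the following form. Let $\mathcal S$ be a
linear space of scores $s$ of paths $\P_{\epsilon,s}$ through $\P$ that
are differentiable in quadratic mean. Suppose that a real functional
$\psi$ has derivative $\E[\tilde\psi s]$ along each path, with
$\tilde\psi$ in the $L_2(\P)$ closure of $\mathcal S$. Then, writing
$\Q_{n,s}=\P_{1/\sqrt n,\,s}$, any estimators $\psi_n$ satisfy
\[
  \sup_{F\subset\mathcal S\text{ finite}}\,\liminf_{n\to\infty}\,
  \max_{s\in F}\,n\,\mathbb E_{\Q_{n,s}}\{\psi_n-\psi(\Q_{n,s})\}^2
  \ge\E\tilde\psi^2 .
\]

\begin{proof}
  Let $\mathcal S$ consist of the bounded continuous functions with mean
  zero. It is dense among the mean-zero elements of $L_2(\P)$. For
  $s\in\mathcal S$ and $|\epsilon|\sup|s|\le1/2$, put
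  $\mathrm d\P_\epsilon=(1+\epsilon s)\dd\P$. This path is differentiable
  in quadratic mean with score $s$. By Bayes' rule and \eqref{eq:truth},
  the weights and conditional means under $\P_\epsilon$ satisfy
  \[
    r_{t,\epsilon}
    =r_t\,\frac{1+\epsilon\E[s\mid H_t]}{1+\epsilon\E_ts},\qquad
    \E_{\P_\epsilon}[D_{t+1}\mid A_t,H_t]
    =T_t+\epsilon\,\frac{\E_t[s\,(D_{t+1}-T_t)]}{1+\epsilon\E_ts}.
  \]
  In particular, $\P_\epsilon$ satisfies Assumption~\ref{ass:pos} with
  constant $3c$. Apply Lemma~\ref{lem:rec} with $\P_\epsilon$ as the true
  law and with $\eta'$ equal to the nuisance functions $\eta$ of $\P$. By
  the display, $\delta_t$ and $e_t$ are both $O(\epsilon)$ in
  $L_2(\P_\epsilon)$. Hence \eqref{eq:total} gives
  \[
    U_1(\P_\epsilon)=\E_{\P_\epsilon}D_1+O(\epsilon^2)
    =U_1+\epsilon\,\E[(D_1-U_1)s]+O(\epsilon^2).
  \]
  By \eqref{eq:B}, $\beta(\P_\epsilon)$ has derivative $\E[Ss]$ at zero.
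  The coordinates of $S$ have mean zero and so lie in the closure of
  $\mathcal S$. Thus $S$ is the efficient influence function. The lower
  bound follows from the minimax theorem with $\psi=\beta_k$, because for
  finite $F$ the laws $\Q_{n,s}$, $s\in F$, eventually lie in any total
  variation ball around $\P$.
\end{proof}

\section{Asymptotic normality (Theorem~\ref{thm:main})}

\begin{proof}
  Fix a fold $j$ and apply Lemma~\ref{lem:rec} to $\eta'=\check\eta_j$, so
  that $\delta_t=\hat r_t-r_t$ and $e_t=\check T_t-\check T^0_t$. By
  \eqref{eq:total} and (i), $n^{1/2}|\E\Delta_1|=o_\P(1)$.

  We claim that $\|\Delta_1\|=o_\P(1)$ as well. For every $M$,
  \[
    \|\delta_tD_{t+1}\|\le M\|\delta_t\|
    +2c\,\big\|D_{t+1}\mathbf 1\{|D_{t+1}|>M\}\big\|.
  \]
  Letting $n\to\infty$ and then $M\to\infty$ shows that
  $\|\delta_tD_{t+1}\|=o_\P(1)$. Suppose that
  $\|\Delta_{t+1}\|=o_\P(1)$, as holds for $t=\tau$. Since
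  $e_t=\check T_t-T_t-\E_t\Delta_{t+1}$, either alternative in (ii) gives
  $\|e_t\|=o_\P(1)$. Then $\|\Delta_t\|=o_\P(1)$ by \eqref{eq:norm}, and
  the claim follows by induction.

  Given the partition and $\check\eta_j$, the at most $n$ observations in
  $\mathcal V_j$ are independent with law $\P$. The conditional second
  moment of $n^{-1/2}\sum_{i\in\mathcal V_j}\Delta_1(Z_i)$ is therefore at
  most
  \[
    \|\Delta_1\|^2+n\,|\E\Delta_1|^2=o_\P(1).
  \]
  By the conditional Markov inequality and bounded convergence, this
  normalized sum is $o_\P(1)$. Adding over the $J$ folds,
  \[
    n^{1/2}(\hat U_1-U_1)=n^{-1/2}\sum_{i=1}^n\{D_1(Z_i)-U_1\}+o_\P(1).
  \]
  Step~3 says that $\bsdr=B\{\hat U_1+o_\P(n^{-1/2})\}$. The central limit
  theorem and the delta method, with the derivative in \eqref{eq:B},
  complete the proof.
\end{proof}

\section{Necessity of the three explicit conditions}\label{sec:examples}

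These examples play no part in the proofs. In all of them $\phi=1$, $m$ is
the identity, and $\bsdr=\hat U_1$. The treatments are fair coins
independent of everything else, and $\lambda_t$ is the point mass at $1$,
so $r_t=2A_t$.

\paragraph{Consistency.}
Let $\tau=1$, with no covariates and $Y\sim N(1,1)$. Then
$T_1=\check T^0_1=1$ and $\Sigma=2$. The fits
$(\hat r_1,\check T_1)=(2A_1,0)$ and $(4A_1,1)$ both make the sum in (i)
zero. They give the sample means of $2A_1Y$ and of $1+4A_1(Y-1)$, whose
asymptotic variances are $3$ and $8$. So neither the consistency of the
regressions nor that of the weights can be omitted.

\paragraph{Separate folds.}
Suppose that each observation $i$ carries the pseudo-outcome computed from
$\check\eta_{j(i)}$, where $j(i)$ is its own fold, into the regressions
for the other folds. Take $\tau=J=2$, $L_1$ uniform on $(0,1)$, $Y=0$ and
$\hat r_t=r_t$. Then $T_1=T_2=0$, $\beta=0$ and $\Sigma=0$.

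Let the learner at time $2$ return a constant $\kappa_j\in(0,1/n)$ whose
digits encode the values of $L_1$ in its training sample. The resulting
pseudo-outcomes are $\pm\kappa_{j(i)}$. From them, the learner at time $1$
for fold $j$ can recover the finite set $\{L_{1,i}:i\in\mathcal V_j\}$.
Let it return the indicator that $L_1$ lies in this set. This function
vanishes almost everywhere, so (i) and (ii) hold. Yet
$D_1(Z_i;\check\eta_{j(i)})=1-2A_{1,i}+O(1/n)$, and
$n^{1/2}\bsdr\rightsquigarrow N(0,1)$.

\paragraph{The target.}
Let $\tau=1$, and let $Y=V=L_1$ be a fair coin. With exact fits, $\bsdr$
is the sample mean of $V$ and $\Sigma=1/4$. The projection of $\theta$
under a fixed $\Lambda$ equals $\Lambda(V=1)$, so $\bsdr$ is consistent
for it only if $V$ has the same law under $\Lambda$ and $\P$. Even then,
this projection is constant along every path $\P_\epsilon$, and its
efficient influence function is zero. The efficiency statement must
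therefore refer to the functional \eqref{eq:beta}. When $V$ is empty, the
two functionals coincide.

\end{document}
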